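# Strongly Explicit (d, ℓ)-List Disjunct Matrices with (d^{2+o(1)}/ℓ) log n Tests for Every ℓ ≤ d

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(d,\ell)$-list disjunct matrix is a non-adaptive group testing scheme that finds up to $d$ defectives among $n$ items while wrongly accusing fewer than $\ell$ others. For $\ell\le d$, random matrices do this with $O((d^2/\ell)\log n)$ tests. A matrix is strongly explicit if each column is computable in time polynomial in the number of tests. For short lists, the known strongly explicit matrices lose either a power of $\log n$ or a power of $d/\ell$.

This paper reduces the loss to a factor $d^{o(1)}$ that does not depend on $n$. (1) For every $1\le\ell\le d$ we construct strongly explicit matrices that tolerate $e_0$ false positives and $e_1$ false negatives and have $(d^{2+o(1)}/\ell)\log n+O((d/\ell)e_0+de_1)$ rows. The error terms are optimal up to a constant. For $n\ge4d^2$ the first term is optimal up to $d^{o(1)}$. (2) If $\ell\le d^{1-\gamma}$ for a fixed $\gamma>0$, the same bound holds with decoding time polynomial in the number of tests. (3) We derive strongly explicit $d$-disjunct matrices with $d^{2+o(1)}\log n$ rows, as well as strongly explicit selectors and multiple user tracing families.

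## 1 Introduction

In non-adaptive group testing, an unknown set of at most $d$ *defectives* lies in a universe $[n]$. The rows of a $t\times n$ binary matrix specify $t$ pools, and the test of a pool is positive if the pool contains a defective. The matrix is *$d$-disjunct* if no column is covered by $d$ other columns. In that case the defectives are exactly the items that appear in no negative test.

Ngo, Porat and Rudra [17] list four goals for such a scheme: few tests, an explicit construction, decoding in time $\mathrm{poly}(t)$, and tolerance of wrong outcomes. They meet all four with $O(d^2\log n)$ tests plus an optimal term for the errors.

Their matrix, however, contains that of Porat and Rothschild [19], which takes time polynomial in $n$ to build. The point of a $\mathrm{poly}(t)$-time decoder is that $n$ may be far too large for this. One therefore wants a *strongly explicit* matrix, in which any column can be computed from scratch in time $\mathrm{poly}(t)$. As noted in [17], no such matrix with $O(d^2\log n)$ rows is known.

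The standard strongly explicit constructions come from codes. Reed–Solomon codes give $O(d^2\log_d^2n)$ rows [16]. Algebraic-geometry codes or concatenated codes give about $d^3\log n$ rows, and Hermitian codes give trade-offs in between (cf. [4]). To our knowledge, no published strongly explicit construction has $O(d^{c}\log n)$ rows for all $n$ with $c<3$. We obtain the optimal exponent $2$, and we prove the corresponding result for every list size up to $d$.

### 1.1 List Disjunct Matrices and Our Main Results

A $(d,\ell)$-list disjunct matrix may leave up to $\ell-1$ non-defective items undecided. The case $\ell=1$ is that of disjunct matrices. For $\ell\le d$, a random matrix with $O((d^2/\ell)\log n)$ rows is list disjunct [11], and such a matrix can be found in time $n^{O(d)}$ [9].

The explicit selectors of Indyk [14] and of Chlebus and Kowalski [8] give $(d^2/\ell)\,\mathrm{polylog}\,n$ rows. Cheraghchi [6] obtained $d^{1+o(1)}\log n$ rows for lists of size $O(d)$ by using extractors. For shorter lists, this approach needs an extractor with error about $\ell/d$, and then it loses a power of $d/\ell$.

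Throughout, logarithms are in base 2 and $\mu=\log\log(4d)$. Our main result is Theorem 16. For all $1\le\ell\le d$ and $n\ge d+\ell$, it gives a strongly explicit $(d,\ell)$-list disjunct matrix that tolerates $e_0$ false positives and $e_1$ false negatives, with

$$t\le\Lambda\cdot\frac{d^2}{\ell}\log n+O\Big(\frac d\ell\,e_0+de_1\Big),\qquad \log\Lambda=O\big(\mu^{1/3}\log^{2/3}(2d/\ell)+\mu^2\big).$$

Thus $\Lambda=d^{o(1)}$ as $d\to\infty$, uniformly in $n$ and $\ell$. For $\ell=1$ we get the smaller overhead $\log\Lambda=O(\sqrt{\mu\log 2d})$.

For any fixed $\gamma>0$, decoding in time $\mathrm{poly}(t)$ adds $O(d^{1+\gamma}\log n)$ to this bound. The extra term is absorbed when $\ell\le d^{1-\gamma}$.

We do not remove the factor $\Lambda$, so a strongly explicit $d$-disjunct matrix with $O(d^2\log n)$ rows remains open. Our bounds beat those with extra powers of $\log n$ once $\log n$ exceeds a suitable $d^{o(1)}$. When $n$ is polynomial in $d$, the older bounds are smaller.

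### 1.2 Applications and Other Results

**Codes of large distance over small alphabets.** For every power of two $q$ we construct, in time $\mathrm{poly}(k,q)$, a $q$-ary code for $k$-bit messages with relative distance at least $1-2/q$ and length $kq^{1+o(1)}$. Random codes have length $O(kq)$, and ordinary concatenation gives about $kq^2$.

Concatenating our code with the Hadamard code gives binary codes of relative distance $(1-\epsilon)/2$ and rate $\epsilon^{2+o(1)}$. That exponent is due to Ta-Shma [22]; see also [13]. The standard passage from such binary codes back to $q$-ary ones gives only length $kq^{2+o(1)}$.

**Selectors.** We give strongly explicit $(d,m,n)$-selectors with $\frac{d^{2+o(1)}}{d-m+1}\log n$ rows for all $1\le m\le d$.

**Multiple user tracing.** We give strongly explicit error-tolerant $(d,u)$-tracing families with $(d+u^2)d^{o(1)}\log n+O(d(e_0+e_1))$ rows. The probabilistic bound without errors is $O((d+u^2)\log n)$ [2].

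## 2 Error-Correcting List Disjunct Matrices

We identify a column $\mathbf M^j$ with its set of ones, and we write $\mathbf M^S=\bigcup_{j\in S}\mathbf M^j$.

**Definition 1 ([17]).** A matrix $\mathbf M$ with $n\ge d+\ell$ columns is *$(d,\ell,e_0,e_1)$-list disjunct* if the following holds. Whenever $S,T\subseteq[n]$ are disjoint, $|S|=d$, $|T|=\ell$, and $X\subseteq\mathbf M^T\setminus\mathbf M^S$ has at most $e_0$ elements, some $j\in T$ satisfies $|\mathbf M^j\setminus(X\cup\mathbf M^S)|>e_1$.

We will establish a stronger property.

**Definition 2.** A matrix has *$(d,\ell)$-margin $R$* if, for all disjoint sets of columns $S,T$ with $|S|\le d$ and $|T|=\ell$, at least $R$ rows contain exactly one item of $T$ and no item of $S$.

The *naive decoder* keeps the items that lie in at most $e_1$ negative tests.

**Proposition 3.** *A matrix with $(d,\ell)$-margin greater than $e_0+\ell e_1$ is $(d,\ell,e_0,e_1)$-list disjunct. Under at most $e_0$ false positives and $e_1$ false negatives, the naive decoder keeps all of the at most $d$ defectives and fewer than $\ell$ other items.*

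*Proof.* After $X$ is removed, more than $\ell e_1$ rows of $\mathbf M^T\setminus\mathbf M^S$ remain. One of the $\ell$ columns of $T$ contains more than $e_1$ of them.

The decoder clearly keeps the set $S$ of defectives. If it also kept a set $T$ of $\ell$ other items, then $\mathbf M^T\setminus\mathbf M^S$ would consist of at most $e_0$ positive tests and at most $\ell e_1$ negative tests. This contradicts the margin. ∎

A *code* on $k$-bit messages is a family of maps $C_u:\{0,1\}^k\to\{0,1\}^m$, indexed by *positions* $u\in U$. Its *length* is $|U|$ and its *width* is $m$. For a set $W$ of messages put

$$\mathrm{loss}_C(W)=\sum_{u\in U}\big(|W|-|C_u(W)|\big).$$

We call $C$ a *$(K,A)$-code* if $\mathrm{loss}_C(W)\le A|W|$ whenever $|W|\le K$. Deleting positions preserves this property. Items of $[n]$ are identified with messages of $k=\lceil\log n\rceil$ bits.

## 3 Intuition behind the Construction

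Consider first $\ell=1$. The Kautz–Singleton construction [16] has one row for each pair (position, symbol) of a code. So we want a code with alphabet size $O(d)$ and length about $dk$ in which two codewords agree on less than a $1/d$ fraction of the positions.

Concatenation pays for this fraction twice. The outer code needs about $dk$ positions to make the outer symbols differ. Shrinking the alphabet then splits each position into about $d$ positions.

We instead produce the symbol in $r$ short pieces, and we let positions be paths in a forest. To produce the next piece, we evaluate an outer code at a position given by *the entire path so far*. We then branch into the positions of an inner code with alphabet size about $d^{1/r}$.

Two Reed–Solomon codewords agree in at most $k$ places, however many positions there are. The branching of the earlier layers therefore makes outer collisions rare in the later layers, at no further cost. Only a factor of about $d^{1/r}$ is paid twice.

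For lists, we first hash the $\ell$ candidates in $T$ into $O(\ell)$ buckets, as in [8]. Each defective then threatens at most one candidate that is alone in its bucket, so $\log(d/\ell)+O(1)$ more bits should suffice. The difficulty is that the threatened candidate changes from root to root. A union bound over pairs allows $d\ell k$ outer collisions, which would cancel the whole gain. We use outer codes whose total loss on $S\cup T$ is only about $dk$. Parvaresh–Vardy codes have this property.

Finally, each layer costs a factor depending on the width of the outer code. To keep the number of tests linear in $\log n$, this width must not depend on $k$. We achieve that by encoding neighborhoods of expander graphs at all scales at once.

## 4 Bounds

The following bound shows how close our construction is to optimal. It combines Theorem 4 of [17] with simple counting of the kind used in [6, 17].

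**Proposition 4.** *Let $1\le\ell\le d$. Every $(d,\ell,e_0,e_1)$-list disjunct matrix has $\Omega((d/\ell)e_0+de_1)$ rows. If $n\ge4d^2$, it also has $\Omega\big(\frac{d^2\log n}{\ell\log 2d}\big)$ rows.*

*Proof.* Fix $d+\ell$ columns, and choose among them $\lfloor d/\ell\rfloor+1$ disjoint groups of size $\ell$. Each group meets more than $e_0$ rows that avoid the other $d$ columns. These sets of rows are disjoint, so $t\ge(d/\ell)e_0$.

Next, given any set of at most $d$ columns, Definition 1 provides a column with more than $e_1$ ones outside their union. Adding such columns one at a time gives $t\ge de_1$.

For the last claim, Theorem 4 of [17] gives $t=\Omega(d\log\frac n{d+\ell-1})$ in general, and $t=\Omega\big(\frac{d^2/\ell}{\log(d^2/\ell)}\log\frac{n-d}\ell\big)$ when $d\ge2\ell$. Use the first bound if $d<2\ell$ and the second otherwise. ∎

## 5 Constructions

We use three results from the literature. The first concerns Parvaresh–Vardy codes [18]. Let $E$ be an irreducible polynomial of degree $g$ over $\mathbb F_{2^a}$. It can be found deterministically in time $\mathrm{poly}(a,g)$ [21]. For integers $h\ge2$ and $s\ge1$ and a polynomial $f$ of degree less than $g$, let $f_i=f^{h^i}\bmod E$ and

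$$\mathrm{PV}_\beta(f)=(f_0(\beta),\dots,f_{s-1}(\beta)),\qquad\beta\in\mathbb F_{2^a}.$$

**Theorem 5 ([12, Theorem 3.3]).** *$\mathrm{PV}$ is an $(h^s,(g-1)(h-1)s)$-code.*

Taking $h=2$ and $g=\lceil k/a\rceil$ gives, for any length up to $2^a$,

$$\text{a }(2^s,\,sk/a)\text{-code on $k$-bit messages, of width }sa.\tag{1}$$

**Theorem 6 ([12], building on [20]).** *There is an integer constant $c_0\ge0$ with the following property. For all integers $m\ge\kappa>c_0$ there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^m\times\{0,1\}^{O(\log^2m)}\to\{0,1\}^{\kappa-c_0}$ such that, if $x$ is uniform on any set of $2^\kappa$ strings and $\sigma$ is an independent uniform seed, then $(\sigma,\mathrm{Ext}(x,\sigma))$ is within statistical distance $1/32$ of uniform.*

**Theorem 7 ([10]).** *For all $V$ and $\Delta$ one can construct, in time $\mathrm{poly}(V,\Delta)$, a $\Delta$-regular bipartite multigraph with $V$ vertices on each side and second singular value at most $2\sqrt\Delta$.*

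### 5.1 Outer Codes with Short Symbols

We begin with a code that loses a constant fraction of its symbols.

**Lemma 8.** *For $k\ge1$ and $s\ge2$ there is a $(2^s,V/8)$-code on $k$-bit messages of length $V$ and width $m_0$, where $k\le V\le ks^{O(1)}$ and $s\le m_0=O(s^2)$. It is computable in time $\mathrm{poly}(k,s)$.*

*Proof.* For messages of $k'$ bits, use (1) with $a=\lceil\log(32sk')\rceil$ and length $D=\lceil32sk'/a\rceil$. This is a $(2^s,D/32)$-code whose width $k''=sa$ satisfies $Dk''\le64s^2k'$.

If two codes are composed as $x\mapsto C'_{u'}(C_u(x))$, their lengths multiply and their ratios $A/\text{length}$ add. Compose three codes of the above kind, starting with $k'=k$. The result has length $D^*$ and width $k_3$ with $D^*k_3\le(64s^2)^3k$, and its ratio is at most $3/32$. If $k\le2^{2^{2^s}}$, then $k_3=O(s^2)$ and we stop.

Otherwise $k_3=O((\log\log\log k)^2)$. In this case we compose with a fourth code, on $k_3$-bit messages, of length $D=k_3+2$ and width $s+64$. Suppose it is chosen at random, and reveal the $wD$ symbols of a set of $w\le2^s$ messages one by one. Each symbol repeats an earlier one in its position with probability at most $2^{-64}$. So the loss exceeds $wD/32$ with probability at most $2^{wD}2^{-2wD}$. A union bound over all sets gives $\sum_{w\ge1}2^{k_3w-wD}<1$.

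Hence a $(2^s,D/32)$-code exists. Exhaustive search finds one in time $2^{2^{O(k_3)}}=O(k)$.

In both cases the ratio is at most $1/8$ and the length is at most $ks^{O(1)}$. If the length is less than $k$, repeat all positions equally often. ∎

The next lemma lengthens the code by a factor $2^p$, while the loss grows only by a factor polynomial in $p$ and $s$. It applies the expander construction of [3] at every scale, in the spirit of priority encoding [1].

**Lemma 9.** *Let $k,p\ge1$ and $s\ge2$. For every length $N\le k2^p$ there is a $(2^s,A)$-code on $k$-bit messages of width $p(p+1)s$, where $A=kps^{O(1)}$. It is computable in time $\mathrm{poly}(k,s,2^p)$.*

*Proof.* Let $(B_i)_{i\in[V]}$ be the code of Lemma 8. For $0\le j\le p$, let $G_j$ be the graph of Theorem 7 with degree $2^j$. For a left vertex $v$, let $z_{v,j}(x)$ be the concatenation of the symbols $B_i(x)$ over the neighbors $i$ of $v$ in $G_j$. It has $2^jm_0$ bits.

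Let $F^j$ be the code (1) for messages of this size, with $a=p$ and length $2^p$. It is a $(2^s,s2^jm_0)$-code. Our code has positions $(v,\beta)\in[V]\times\mathbb F_{2^p}$ and symbols

$$Y_{v,\beta}(x)=\big(F^j_\beta(z_{v,j}(x))\big)_{j=0}^p.$$

It has at least $k2^p$ positions, and surplus positions can be deleted. Fix a set $W$ of $w\le2^s$ messages. We bound its loss in three steps.

*Step 1: ordering $W$.* For any nonempty $W'\subseteq W$, the number of pairs $(i,x)$ with $x\in W'$ and $B_i(x)\in B_i(W'\setminus\{x\})$ is at most $2\,\mathrm{loss}_B(W')\le V|W'|/4$. So some $x\in W'$ occurs in at most $V/4$ of these pairs.

Put such an element last and repeat on the rest. This orders $W$ so that, for every $x$, the set

$$I(x)=\{i:\ B_i(x)=B_i(x')\text{ for some earlier }x'\}$$

has size at most $V/4$.

Apply the normalized adjacency matrix of $G_j$ to the vector $\mathbf 1_{I(x)}-(|I(x)|/V)\mathbf 1$. The image has squared norm at most $(4/2^j)(V/4)$. Its entry is at least $3/4$ at each vertex whose neighbors all lie in $I(x)$. There are therefore at most $2V/2^j$ such vertices.

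*Step 2: few messages are ambiguous at scale $j$.* For each $v$ put $P_{-1}(v)=W$. Let $P_j(v)$ consist of the elements of $P_{j-1}(v)$ that share their value of $z_{v,j}$ with another element of $P_{j-1}(v)$.

At least half of the elements $x\in P_j(v)$ share this value with an earlier element. For such an $x$, all neighbors of $v$ in $G_j$ lie in $I(x)$. Step 1 gives

$$\sum_v|P_j(v)|\le4Vw/2^j\qquad(0\le j\le p).\tag{2}$$

*Step 3: summing over the scales.* Fix $v$, $\beta$ and $j$. Write $P=P_{j-1}(v)$, $P'=P_j(v)$, $Y=Y_{v,\beta}$ and $z=z_{v,j}$. Let $y=F^j_\beta\circ z$ be the $j$th component of $Y$.

Each value in $y(P)\setminus y(P')$ yields a distinct value in $Y(P)\setminus Y(P')$. Hence

$$|Y(P)|\ge|Y(P')|+|y(P)|-|y(P')|.$$

By the definition of $P'$ we also have $|y(P')|\le|z(P')|=|z(P)|-|P|+|P'|$. Together these give

$$|P|-|Y(P)|\le\big(|P'|-|Y(P')|\big)+\big(|z(P)|-|y(P)|\big).$$

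The sum of the last bracket over $\beta$ is $\mathrm{loss}_{F^j}(z(P))\le s2^jm_0|P|$. Iterate over $j$, sum over $v$, and apply (2):

$$\mathrm{loss}_Y(W)\le\sum_v\Big(\sum_{j=0}^ps2^jm_0|P_{j-1}(v)|+2^p|P_p(v)|\Big)\le(8p+5)\,sm_0Vw.\qquad∎$$

### 5.2 Layered Concatenation

Write $L=b_1+\dots+b_r$ with $1\le b_i\le b$. The construction takes the following ingredients.

- A set $\Omega_0$ of *roots*.
- *Inner codes* $H^1,\dots,H^r$ on $m$-bit messages. The code $H^i$ has width $b_i$ and length $D_i\ge2^{b_i}$. The encodings of two distinct messages agree on at most a fraction $\delta_i=(1+\eta)2^{-b_i}$ of its positions.
- *Outer codes* $Y^1,\dots,Y^r$ on $k$-bit messages. Each is a $(K,A)$-code of width $m$. The positions of $Y^i$ are the elements of $\Omega_{i-1}$, where $\Omega_i=\Omega_{i-1}\times[D_i]$.

The layered code $C$ has position set $\Omega_r$ and width $L$. For $u=(u_0,\alpha_1,\dots,\alpha_r)$, write $u_i=(u_0,\alpha_1,\dots,\alpha_i)$ and define

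$$C_u(x)=\Big(H^1_{\alpha_1}\big(Y^1_{u_0}(x)\big),\ \dots,\ H^r_{\alpha_r}\big(Y^r_{u_{r-1}}(x)\big)\Big).$$

The first $i$ pieces of this symbol depend on $u$ only through $u_i$.

**Lemma 10.** *Let $S,T$ be disjoint sets of messages with $|S\cup T|\le K$. Suppose that at each root, each $x\in S$ is assigned at most one partner in $T$. Let $Z$ be the set of pairs $(u,x)\in\Omega_r\times S$ such that $x$ has a partner $x^*$ at $u_0$ and $C_u(x)=C_u(x^*)$. Then*

$$\frac{|Z|}{|\Omega_r|}\le\frac{(1+\eta)^r}{2^L}\left(|S|+\frac{r2^bA\,|S\cup T|}{|\Omega_0|}\right).$$

*Proof.* Let $Z_i\subseteq\Omega_i\times S$ be the set of pairs for which $x$ has a partner and agrees with it on the first $i$ pieces. Then $|Z_0|\le|\Omega_0||S|$ and $Z_r=Z$.

Take $(v,x)\in Z_{i-1}$. If $Y^i_v(x)\notin Y^i_v(T)$, then $x$ and its partner give different messages to $H^i$. So at most $\delta_iD_i$ extensions of the pair lie in $Z_i$.

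At a given $v$, the number of $x\in S$ with $Y^i_v(x)\in Y^i_v(T)$ is at most $|S\cup T|-|Y^i_v(S\cup T)|$. Over all $v$ there are thus at most $A|S\cup T|$ such pairs, and each has $D_i$ extensions. The ratios $\zeta_i=|Z_i|/|\Omega_i|$ therefore satisfy

$$\zeta_i\le\delta_i\zeta_{i-1}+A|S\cup T|/|\Omega_{i-1}|.$$

Divide by $\delta_1\cdots\delta_i$ and sum over $i$. Since $\delta_jD_j\ge1$ for all $j$, we have $|\Omega_{i-1}|\delta_1\cdots\delta_i\ge|\Omega_0|2^{-b}$. The claim follows. ∎

Our first inner codes come from the method of conditional expectations, as in [19].

**Lemma 11.** *Let $m$, $b$ and $1/\eta$ be positive integers, and let $D=5\cdot2^bm/\eta^2$. In time $\mathrm{poly}(2^m,D)$ one can construct a code on $m$-bit messages, of width $b$ and length $D$, in which any two codewords agree in at most $(1+\eta)D/2^b$ positions.*

*Proof.* Put $\lambda=D/2^b$. Let $\Phi$ be the sum, over pairs of distinct messages, of $(1+\eta)$ raised to their number of agreements. With independent uniform symbols,

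$$\mathbb E\,\Phi\le4^me^{\eta\lambda}<e^{(\eta+\eta^2/3)\lambda}\le(1+\eta)^{(1+\eta)\lambda}.$$

The conditional expectation of each summand is a product over positions, so it is easy to compute. Fix the symbols one at a time without increasing the expectation of $\Phi$. At the end, no pair has more than $(1+\eta)\lambda$ agreements. ∎

**Theorem 12.** *Let $k$, $L$ and $1/\theta$ be positive integers, and let $\nu=\lceil\log(4L/\theta)\rceil$. There is a code on $k$-bit messages of width $L$ and length*

$$2^L\le N\le k2^L\cdot2^{O(\sqrt{L\nu}+\nu)}$$

*in which any two codewords agree in at most $(1+\theta)N/2^L$ positions. It is computable in time $\mathrm{poly}(k,2^L,1/\theta)$.*

*Proof.* Let $b=\lceil\sqrt{L\nu}\rceil$, $r=\lceil L/b\rceil$ and $\eta=\theta/(4r)$. Let $p=c(L+\nu)$ for an integer constant $c$ chosen below.

For every length up to $k2^p$ there is a $(2,A)$-code with $A=O(kp)$ whose width $m$ satisfies both $m\le4p^2$ and $2^m\le\mathrm{poly}(k,2^p)$. If $k\ge2^{p^2}$, use Lemma 9 with $s=2$. Otherwise use (1) with $s=1$ and $a=\lceil\log k\rceil+p$.

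Take these as the outer codes, take the inner codes from Lemma 11, and let $|\Omega_0|=8r2^bA/\theta$. Lemma 10, with $S$ and $T$ singletons, bounds the fraction of agreements by

$$(1+\eta)^r(1+\theta/4)2^{-L}\le e^{\theta/2}2^{-L}\le(1+\theta)2^{-L}.$$

The length is $N=|\Omega_0|\,2^L(5m/\eta^2)^r$. Since $r\le\sqrt{L/\nu}+1$,

$$\log(N/k)\le L+b+O\big(r(\nu+\log p)\big)\le L+O(1+\log c)\cdot(\sqrt{L\nu}+\nu).$$

For a large enough constant $c$ this is at most $p$. Hence all the required outer codes exist. ∎

### 5.3 From Pairs to Lists

We next construct the buckets.

**Lemma 13.** *For $1\le\ell\le d$ there is a code $(G_v)$ on $k$-bit messages, with length at most $k2^{O(\mu^2)}$ and an alphabet $\Sigma$ of size $O(\ell)$, that has the following property. For every set $T$ of $\ell$ messages, at least half of the pairs $(v,x)$ with $x\in T$ satisfy $G_v(x)\notin G_v(T\setminus\{x\})$. The code is computable in time $\mathrm{poly}(k,d)$.*

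*Proof.* Let $s=\lceil\log2d\rceil+1$ and $\kappa=\lceil\log\ell\rceil$. Take $(B_i)$ from Lemma 8, and take $\mathrm{Ext}$ from Theorem 6 with input length $m_0$. If $\kappa\le c_0$, let $\mathrm{Ext}$ be constant. Let $(H_\alpha)$ be the code of Theorem 12 on $m_0$-bit messages, with $L=c_0+5$ and $\theta=1$. Define

$$G_{i,\sigma,\alpha}(x)=\big(\mathrm{Ext}(B_i(x),\sigma),\ H_\alpha(B_i(x))\big).$$

The length and the alphabet size are as claimed.

For each $i$, extend $B_i(T)$ to a set $T_i$ of exactly $2^\kappa<2\ell$ strings. Call a fiber of $\mathrm{Ext}(\cdot,\sigma)$ in $T_i$ *heavy* if it has more than $2^{c_0+1}$ elements. A heavy fiber has more than twice its uniform probability. So, on average over $\sigma$, heavy fibers contain at most $2^\kappa/16\le\ell/8$ elements.

Choose $x\in T$ and $(i,\sigma,\alpha)$ uniformly. If $x$ collides with another element of $T$, then one of three events occurs.

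- The collision is already present in $B_i$. This has probability at most $2\,\mathrm{loss}_B(T)/(V\ell)\le1/4$.
- There is no such collision, but $B_i(x)$ lies in a heavy fiber. This has probability at most $1/8$.
- The fiber is not heavy, and $H_\alpha$ fails to separate $B_i(x)$ from another string in it. This has probability at most $2^{c_0+1}\cdot2/2^{c_0+5}=1/8$.

These probabilities add up to $1/2$. ∎

**Theorem 14.** *For all $1\le\ell\le d$ and $n\ge2$ there is a $t\times n$ matrix with $(d,\ell)$-margin $\Omega(t\ell/d)$ and $t\le\Lambda(d^2/\ell)\log n$, where*

$$\log\Lambda=O\big(\mu^{1/3}\log^{2/3}(2d/\ell)+\mu^2\big).$$

*For $\ell=1$ one may take $\log\Lambda=O(\sqrt{\mu\log2d})$. Each column is computable in time $\mathrm{poly}(d,\log n)$.*

*Proof.* For the statement about $\ell=1$, use Theorem 12 with $L=\lceil\log4d\rceil$ and $\theta=1$. Create one row for each pair (position, symbol), so that $t\le8dN$. Any $d$ columns cover at most $N/2$ of the $N$ ones of another column. The margin is therefore at least $t/(16d)$.

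For general $\ell$, set

$$L=\lceil\log(16d/\ell)\rceil,\qquad b=\lceil L^{2/3}\mu^{1/3}\rceil,\qquad r=\lceil L/b\rceil,\qquad\eta=1/r.$$

Let $s=\lceil\log2d\rceil+1$ and $p=cs$, for an integer constant $c$ chosen below. Form the layered code $C$ from these ingredients.

- The outer codes are the $(2^s,A)$-codes of Lemma 9, of width $m=p(p+1)s$.
- The inner codes are those of Theorem 12 on $m$-bit messages, with widths $b_i$ and $\theta=\eta$.
- The roots are the positions of the code $G$ of Lemma 13. They are all repeated the least number of times that makes $|\Omega_0|\ge6r2^bA$.

Let $N=|\Omega_r|$. The rows are indexed by $\Omega_r\times\Sigma\times\{0,1\}^L$. Column $x$ has its ones in the rows $(u,G_{u_0}(x),C_u(x))$ for $u\in\Omega_r$. Thus $t=O(Nd)$.

*The margin.* Fix disjoint $S,T$ with $|S|\le d$ and $|T|=\ell$. Call $x^*\in T$ *alone* at a root $v$ if $G_v(x^*)\notin G_v(T\setminus\{x^*\})$. By Lemma 13, there are at least $N\ell/2$ pairs $(u,x^*)$ with $x^*$ alone at $u_0$. They give distinct rows, each containing exactly one item of $T$.

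At a root $v$, let the partner of $x\in S$ be the element of $T$ that is alone at $v$ and has the symbol $G_v(x)$, if there is one. If one of the rows just counted contains an item $x\in S$, then $(u,x)$ belongs to the set $Z$ of Lemma 10. Moreover, $(u,x)$ determines the row. Since $|S\cup T|\le2d$, that lemma gives

$$|Z|\le N\cdot\frac3{2^L}\Big(d+\frac d3\Big)\le\frac{N\ell}4.$$

The margin is therefore at least $N\ell/4=\Omega(t\ell/d)$.

*The number of rows.* The parameter $\nu$ of each inner code is $O(\mu)$. Hence $D_i\le m2^{b_i}2^{O(\sqrt{b\mu}+\mu)}$. Also $|\Omega_0|\le k2^{b+O(\mu^2+\log c)}$. Using $r\le(L/\mu)^{1/3}+1$, we obtain

$$\begin{aligned}\log(N/k)&\le L+O(1+\log c)\cdot\big(\mu^2+b+r\sqrt{b\mu}+r\mu\big)\\&\le L+O(1+\log c)\cdot\big(L^{2/3}\mu^{1/3}+\mu^2\big).\end{aligned}$$

Since $L$ and $\mu^2$ are $O(s)$, this is at most $p=cs$ for a large enough constant $c$. So the outer codes exist. Finally, $t=O(Nd)$ and $2^L=O(d/\ell)$ give the stated bound. Every ingredient is computable in time $\mathrm{poly}(k,d)$. ∎

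By repeating all rows of this matrix equally often, we get margin greater than any given $R\ge0$ with

$$\Lambda(d^2/\ell)\log n+O(Rd/\ell)\quad\text{rows.}\tag{3}$$

### 5.4 Efficient Decoding

We use the conversion by list recovery from [15, 17], with Theorem 14 supplying the inner matrix. We include the proof in order to account for both kinds of error.

**Lemma 15.** *Fix $\gamma>0$, and let $n\ge\max(d,2)$. There is a strongly explicit matrix with $n$ columns and $t=O(d^{1+\gamma}\log n+e_0+de_1)$ rows that has the following property. Given the outcomes for at most $d$ defectives, with at most $e_0$ false positives and $e_1$ false negatives, one can find in time $\mathrm{poly}(t)$ a set of $O(d)$ items that contains all defectives. The constants depend on $\gamma$.*

*Proof.* Use the Parvaresh–Vardy code with

$$s=\lceil2/\gamma\rceil,\quad h=\lceil(8d)^{1/s}\rceil,\quad a=\lceil\log(4hs(k+1))\rceil,\quad g=\lceil k/a\rceil+1,$$

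restricted to $D=4hsg\le2^a$ positions.

Let $\mathbf M'$ be the matrix (3) with $2^{as}$ columns, $\ell=d$, and margin greater than $4(e_0+de_1)/D$. Our matrix has one block for each position $\beta$. In that block, item $f$ receives column $\mathrm{PV}_\beta(f)$ of $\mathbf M'$. Since $a=O(k)$, the number of rows is $O(hd\,2^{O(\mu^2)}k+e_0+de_1)$, which is within the claimed bound.

More than half of the blocks have at most $4e_0/D$ false positives and at most $4e_1/D$ false negatives. Run the naive decoder in each block with threshold $4e_1/D$. This takes polynomial time because $2^{as}=\mathrm{poly}(d,k)$. Replace any resulting list of more than $2d$ symbols by the empty list. By Proposition 3, more than $D/2$ of the lists contain the symbols of all defectives.

Find a nonzero polynomial $Q(X,Z_0,\dots,Z_{s-1})$ that vanishes at all listed pairs (position, symbol), has degree at most $D/4$ in $X$, and has degree less than $h$ in each $Z_i$. It exists because there are more than $Dh^s/4\ge2dD$ coefficients. The polynomial $E$ has no root in $\mathbb F_{2^a}$, so we may divide by it until $E\nmid Q$.

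For a defective $f$, the polynomial $Q(X,f_0(X),\dots,f_{s-1}(X))$ has degree less than $D/2$ and more than $D/2$ roots. It is therefore zero. Hence $f$ is a root of

$$Q(X,Z,Z^h,\dots,Z^{h^{s-1}})\bmod E.$$

This is a nonzero polynomial in $Z$, of degree less than $h^s=O(d)$, over the field $\mathbb F_{2^a}[X]/(E)$. In characteristic two its roots can be found in deterministic polynomial time [5]. ∎

**Theorem 16.** *Let $1\le\ell\le d$, $n\ge d+\ell$ and $e_0,e_1\ge0$ be integers, and let $\Lambda=d^{o(1)}$ be as in Theorem 14.*

*(i) There is a strongly explicit $(d,\ell,e_0,e_1)$-list disjunct $t\times n$ matrix with*

$$t\le\Lambda\cdot\frac{d^2}\ell\log n+O\Big(\frac d\ell\,e_0+de_1\Big).$$

*(ii) Fix $\gamma>0$. With $O(d^{1+\gamma}\log n+e_0+de_1)$ further rows, the matrix remains strongly explicit and can be decoded in time $\mathrm{poly}(t)$ in the presence of these errors. If $\ell\le d^{1-\gamma}$, the bound in (i) changes only by a constant factor depending on $\gamma$.*

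*Proof.* For (i), use (3) with $R=e_0+\ell e_1$ and apply Proposition 3.

For (ii), add the rows of Lemma 15 and compute its $O(d)$ candidates. Generate their columns in the matrix of (i), and run the naive decoder on these columns only. It keeps every defective and fewer than $\ell$ other items. ∎

## 6 Applications

**Strongly explicit, efficiently decodable disjunct matrices.** Take $\ell=1$, $\gamma=1/2$ and $e_0=e_1=e$ in Theorem 16. This meets the four goals of [17] with a strongly explicit matrix, up to the factor $\Lambda$.

**Corollary 17.** *For all $n>d\ge1$ and $e\ge0$ there is a strongly explicit $d$-disjunct $t\times n$ matrix with*

$$t\le2^{O(\sqrt{\log2d\,\cdot\,\log\log4d})}\,d^2\log n+O(de).$$

*Any set of at most $d$ defectives can be recovered exactly in time $\mathrm{poly}(t)$, even if $e$ outcomes are wrong.*

**Selectors.** A row *isolates* $x$ in a set $W$ if $x$ is the only item of $W$ that the row contains. A matrix with $n$ columns is a *$(d,m,n)$-selector* [11] if, in every set of $d$ items, at least $m$ items are isolated by some row.

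**Corollary 18.** *For all $1\le m\le d<n$ there is a strongly explicit $(d,m,n)$-selector with $\frac{d^{2+o(1)}}{d-m+1}\log n$ rows.*

*Proof.* Use Theorem 14 with $\ell=d-m+1$. Suppose a set $W$ of $d$ items contained a set $T$ of $\ell$ items, none of them isolated in $W$. Then $T$ and $S=W\setminus T$ would contradict the positive margin. ∎

**Multiple user tracing families.** A *$(d,u)$-multiple user tracing* matrix [2] allows a decoder, given the outcomes for any $v\le d$ defectives, to name at least $\min(u,v)$ defectives and no other item.

**Corollary 19.** *For all $1\le u\le d<n$ and $e_0,e_1\ge0$ there is a strongly explicit $(d,u)$-multiple user tracing matrix that tolerates $e_0$ false positives and $e_1$ false negatives and has*

$$t\le(d+u^2)\,d^{o(1)}\log n+O\big(d(e_0+e_1)\big)$$

*rows. For any fixed $\gamma>0$, decoding in time $\mathrm{poly}(t)$ is possible after adding $O(d^{1+\gamma}\log n)$ to this bound.*

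*Proof.* Put $e=e_0+e_1$. Stack the following matrices from (3):

- one with $(4u,1)$-margin greater than $e$;
- for each power of two $w$ with $4u<w<2d$, one with $(2w,w/8)$-margin greater than $ew/8$.

Their sizes add up to the stated bound.

Let $W$ be the list kept by the naive decoder. It contains every defective. For fast decoding, add the rows of Lemma 15 and keep only its candidates in $W$. Output each $x\in W$ that is isolated in $W$ by more than $e_0$ positive rows.

A row that isolates a non-defective item in $W$ can be positive only by error. So only defectives are output. Conversely, a defective is output whenever more than $e$ rows isolate it in $W$.

Suppose $v\le4u$. The first matrix ensures that $W$ is exactly the set of defectives and that each of them is isolated by more than $e$ rows. So all of them are output.

Suppose $v>4u$, and let $w$ be the least power of two with $w\ge v$. By Proposition 3, $|W|<v+w/8\le2w$. The margin then implies that fewer than $w/8$ elements of $W$ are isolated by at most $e$ rows. Hence more than $v-w/8\ge3v/4>u$ defectives are output. ∎

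## References

1. Albanese, A., Blömer, J., Edmonds, J., Luby, M., Sudan, M.: Priority encoding transmission. IEEE Trans. Inform. Theory 42(6) (1996)
2. Alon, N., Asodi, V.: Tracing many users with almost no rate penalty. IEEE Trans. Inform. Theory 53(1), 437–439 (2007)
3. Alon, N., Bruck, J., Naor, J., Naor, M., Roth, R.M.: Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. IEEE Trans. Inform. Theory 38(2) (1992)
4. Ben-Aroya, A., Ta-Shma, A.: Constructing small-bias sets from algebraic-geometric codes. Theory of Computing 9 (2013)
5. Berlekamp, E.R.: Factoring polynomials over large finite fields. Math. Comp. 24 (1970)
6. Cheraghchi, M.: Noise-resilient group testing: Limitations and constructions. In: FCT 2009. LNCS, vol. 5699, pp. 62–73 (2009)
7. Cheraghchi, M., Nakos, V.: Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. In: FOCS (2020). Section 2.3 surveys the explicit and strongly explicit disjunct matrices of [16, 19].
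8. Chlebus, B.S., Kowalski, D.R.: Almost optimal explicit selectors. In: FCT (2005)
9. Cicalese, F., Vaccaro, U.: Superselectors: Efficient constructions and applications. arXiv:1010.1024 (2010)
10. Cohen, M.B.: Ramanujan graphs in polynomial time. In: FOCS (2016). arXiv:1604.03544
11. De Bonis, A., Gąsieniec, L., Vaccaro, U.: Optimal two-stage algorithms for group testing problems. SIAM J. Comput. 34(5), 1253–1270 (2005)
12. Guruswami, V., Umans, C., Vadhan, S.: Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM 56(4) (2009)
13. Hsieh, J.-T., Mohanty, S., Zhang, R.Y.: Explicit almost-optimal ε-balanced codes via free expander walks. arXiv:2601.12606 (2026)
14. Indyk, P.: Explicit constructions of selectors and related combinatorial structures, with applications. In: SODA, pp. 697–704 (2002)
15. Indyk, P., Ngo, H.Q., Rudra, A.: Efficiently decodable non-adaptive group testing. In: SODA, pp. 1126–1142 (2010)
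16. Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inform. Theory 10(4), 363–377 (1964)
17. Ngo, H.Q., Porat, E., Rudra, A.: Efficiently decodable error-correcting list disjunct matrices and applications. In: ICALP 2011, Part I. LNCS, vol. 6755, pp. 557–568 (2011)
18. Parvaresh, F., Vardy, A.: Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In: FOCS, pp. 285–294 (2005)
19. Porat, E., Rothschild, A.: Explicit non-adaptive combinatorial group testing schemes. In: ICALP 2008, Part I. LNCS, vol. 5125, pp. 748–759 (2008)
20. Raz, R., Reingold, O., Vadhan, S.: Extracting all the randomness and reducing the error in Trevisan's extractors. J. Comput. Syst. Sci. 65(1) (2002)
21. Shoup, V.: New algorithms for finding irreducible polynomials over finite fields. Math. Comp. 54 (1990)
22. Ta-Shma, A.: Explicit, almost optimal, epsilon-balanced codes. In: STOC (2017)
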